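# Unbiased Top-K Retrieval for Task Adaptation of Vision-Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-augmented adaptation treats the top-$K$ results of a similarity search as a random sample of a class. Ordinary image-to-image retrieval can violate this assumption completely. We ask whether a different query can make it true, with the index and the cosine similarity unchanged. It can, exactly and in every dimension: mix the seed image with Gaussian noise until exactly $K$ images outrank the seed. The resulting neighbor relation is symmetric and doubly stochastic on every database, and the cache it builds from a class has zero retrieval shift. We also determine when this survives unrelated images. Suppose the class holds $N^a$ of $N$ images. The rule stays asymptotically unbiased once the ratio of between-class to within-class cosine distance exceeds $(1+\sqrt{1-a})/a$. Below this value there are databases on which every query fails.

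## 1. Introduction

A contrastive vision-language model such as CLIP (Radford et al., 2021) can be adapted to a new task with a cache of images retrieved from a web-scale database. Ming & Li (2024) found that image-to-image (I2I) retrieval from a few seed images outperforms text-to-image (T2I) retrieval. They explained this with a risk bound whose terms are a modality gap, a sampling error and a *retrieval shift*.

Their analysis assumes that a query draws uniformly from its nearest cluster of the database. A top-$K$ search does not behave this way. It favors *hubs*, images that are close to many queries, and additional seeds do not average this bias away. ***Is there a choice of query for which top-K retrieval really is uniform sampling?***

We show that there is. We mix the seed with a Gaussian vector and lower the weight of the seed until exactly $K$ images are more similar to the query than the seed is. The seed then lies on the boundary of the retrieved region, so we call the rule *tangent retrieval*. It needs no training and no knowledge of the data distribution. Its analysis rests on a reflection that exchanges the seed with a retrieved image and leaves the query unchanged.

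Our contributions are as follows:

- On every database, tangent retrieval from a random database image returns all images equally often (**Theorem 4.1**). For ordinary neighbors, the imbalance can be exponential in the dimension.
- With fresh seeds, every retrieved image has exactly the class distribution. For a high-dimensional class, $n$ seeds with $K$ results each are asymptotically worth $nK$ labeled images (**Theorem 4.2**).
- No distribution of distractors can push the rank-weighted precision below the frequency of the class (**Theorem 4.3**).
- We find the exact separation between a class and its distractors that unbiased retrieval requires, and tangent retrieval attains it (**Theorem 4.4**).

## 2. Retrieval-Augmented Task Adaptation

We first fix notation (Section 2.1), then define the retrieval rule (Section 2.2) and the cache (Section 2.3).

### 2.1. Preliminaries

We identify images with their embeddings on the unit sphere of $\mathbb R^d$, $d\ge2$. A database $\mathcal D$ is a finite set of distinct embeddings. A query $q\ne0$ returns its *top-$K$ list*, the $K$ images with the largest $\langle q,x\rangle$. Classes are handled separately, so we consider one target class and call all other images *distractors*.

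### 2.2. Building the Cache by Tangent Retrieval

Given a seed $s$, draw $g\sim\mathcal N(0,I_d)$ and consider the queries $q_\lambda=g+2\lambda s$ for $\lambda\in\mathbb R$. Define the *height* of $x\ne s$ by

$$h_{s,g}(x)=\frac{\langle g,x-s\rangle}{\|x-s\|^2}.$$

Since $\|x-s\|^2=2-2\langle s,x\rangle$,

$$\langle q_\lambda,x\rangle-\langle q_\lambda,s\rangle=\|x-s\|^2\,\big(h_{s,g}(x)-\lambda\big).\tag{1}$$

So $x$ outranks the seed exactly when its height exceeds $\lambda$. The map $x\mapsto(x-s)/\|x-s\|^2$ is injective, so the heights are almost surely distinct.

**Tangent retrieval.** Let $Y_1,Y_2,\dots$ be the images of $\mathcal D\setminus\{s\}$ in decreasing order of height. Choose $\lambda$ strictly between the heights of $Y_K$ and $Y_{K+1}$, and issue $q_\lambda$. By (1), its top-$K$ list is $\{Y_1,\dots,Y_K\}$.

A suitable $\lambda$ is found by bisection, counting how many results outrank the seed (Section 5).

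### 2.3. Task Adaptation with the Cache

We run the rule independently from $n$ seeds and keep all $nK$ results, with multiplicity. The adapter uses the average $\bar f$ of a function $f$ over this cache. The choice $f(x)=x$ gives the class prototype $\bar k$. The choice $f(x)=\exp(-\omega+\omega\langle x,z\rangle)$ gives the cache logit of Tip-Adapter at a test feature $z$ (Zhang et al., 2022).

The retrieval shift of Ming & Li (2024) is one minus the cosine between the expected retrieved feature and the class mean.

## 3. A Closer Look at Ordinary Retrieval

**T2I retrieval is not uniform.** A fixed prompt always returns the same $K$ images. If the class has $m$ images, a random result is at total variation distance at least $1-K/m$ from uniform.

**I2I retrieval can be biased even without distractors.** Fix $\kappa,\varepsilon\in(0,1)$ and consider a class with two parts.

- A fraction $1-\varepsilon$ consists of ordinary images $(\sqrt{1-\kappa^2},0,\kappa v)$, with $v$ uniform on the unit sphere of $\mathbb R^{d-2}$.
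- The rest are hubs, within distance $o(1)$ of $(\sqrt{1-\kappa^2/4},\kappa/2,0)$.

Let $m/K\to\infty$ and $\log(nm)=o(d)$. With high probability, every two ordinary images have similarity $1-\kappa^2+o(1)$. An ordinary image and a hub have the larger similarity $\sqrt{(1-\kappa^2)(1-\kappa^2/4)}+o(1)$. Hence I2I retrieval returns only hubs.

As $\varepsilon\to0$, the retrieval shift tends to $1-\sqrt{1-\kappa^2/4}\ge\kappa^2/8$, whatever the number of seeds. If the hubs are distractors instead, the precision tends to zero although the class fills a $1-\varepsilon$ fraction of the database.

## 4. Theoretical Understanding

Theorems 4.1 and 4.2 treat a single population, and Theorems 4.3 and 4.4 add distractors. Full proofs are in Appendix A.

### 4.1. Problem Setup

For $s,x\in\mathcal D$, let $W_k(s,x)$ be the probability that $Y_k=x$ when the seed is $s$.

We call a target $A\subset\mathcal D$ *$\varrho$-separated* if

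$$\min_{s\in A,\ x\in\mathcal D\setminus A}\|s-x\|^2\ \ge\ \varrho\,\max_{s,s'\in A}\|s-s'\|^2 .$$

On the sphere this compares cosine distances. We write $\Phi$ for the standard normal distribution function, and all logarithms are natural.

### 4.2. Main Results

**Theorem 4.1 (Absence of hubs).** *Let $\mathcal D$ be any database of $N$ images, and let $1\le k,K\le N-1$.*

*(a) The matrix $W_k$ is symmetric and doubly stochastic. If the seed is uniform in $\mathcal D$, every image is retrieved with probability exactly $K/N$.*

*(b) Some collection of at most $(1+\log K)N/K$ top-$K$ lists covers $\mathcal D$.*

**Interpretations:** For ordinary neighbors, one point can lie in the lists of $c_dK$ others, with $c_d$ exponential in $d$. This is the constant in the geometric lemma of Stone (1977). For tangent neighbors, the expected number is exactly $K$. Likewise, the Besicovitch covering argument gives (b) only with a factor exponential in $d$. At least $N/K$ lists are always needed.

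**Theorem 4.2 (Zero retrieval shift).** *Let $P$ be any atomless distribution on the sphere. Draw a database $X_1,\dots,X_m$ and $n$ seeds independently from $P$, and let $K\le m-1$.*

*(a) Every $Y_k$ has law $P$. In particular, $\mathbb E\bar f=\mathbb E_Pf$ for every bounded $f$.*

*(b) Let $p_j$ be the probability, given the database, that a uniformly chosen result of a fresh seed is $X_j$. Then*

$$\mathbb E\,\frac1m\sum_{j=1}^m(mp_j-1)^2\le\frac1K.$$

*(c) If $f$ is vector-valued and its range has diameter $\Delta$, then*

$$\mathbb E\|\bar f-\mathbb E_Pf\|^2\le\frac{\operatorname{Var}_P f}{n}+\frac{2\Delta^2}{m}.$$

*(d) Suppose $P$ has mean $\mu$ and covariance $\Sigma$, and $\mathbb E_Pe^{\langle v,X-\mu\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Then*

$$\mathbb E\|\bar k-\mu\|^2\le\frac{\operatorname{tr}\Sigma}{nK}+\frac{2\sigma^2\log(m/K)}{n}+\frac8m .$$

**Interpretations:** By (a), the retrieval shift is zero, and the exponential cache logit is unbiased at every test image. By (b), retrieval is nearly uniform on the realized database, and not only on average over databases.

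The first term in (d) is the error of $nK$ labeled images. It dominates when $\sigma^2\asymp\operatorname{tr}\Sigma/d$, $K\log m\ll d$ and $nK\ll m\operatorname{tr}\Sigma$.

**Theorem 4.3 (Precision under arbitrary distractors).** *Let $P$ and $P'$ be atomless, and let $0<\alpha\le1$. Each of $N\ge K+2$ images is independently a target image drawn from $P$ with probability $\alpha$, and a distractor drawn from $P'$ otherwise. For a fresh seed from $P$,*

$$\sum_{k=1}^K\frac{2(K+1-k)}{K(K+1)}\,\Pr(Y_k\text{ is a target image})\ \ge\ \alpha .$$

**Interpretations:** The weights sum to one. The bound is best possible, since every method has precision $\alpha$ when $P'=P$. It also implies that the unweighted precision is at least $\alpha/2$. Section 3 shows that I2I retrieval has no such guarantee.

For a rare class we want more: the list should contain no distractors at all. The next result says exactly when this is compatible with uniformity.

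**Theorem 4.4 (Sharp separation threshold).** *Fix $0<a<1$ and $\varrho>0$. Let $m=\lfloor N^a\rfloor$ and $K=N^{o(1)}$, and put*

$$\varrho^*(a)=\frac{1+\sqrt{1-a}}{a}.$$

*(a) If $\varrho>\varrho^*(a)$, there is $c>0$ such that the following holds for all large $N$. Take any database of $N$ images, in any dimension, with a $\varrho$-separated target $A$ of $m$ images. Draw the seed uniformly from $A$. With probability at least $1-N^{-c}$, tangent retrieval returns the list it would return if all distractors were deleted. In particular, each of $Y_1,\dots,Y_K$ is within total variation $N^{-c}$ of uniform on $A$.*

*(b) If $\varrho<\varrho^*(a)$ and $K\ge\log^4N$, then for all large $N$ there is such a database in dimension $\lceil\log^2N\rceil+1$ with the following property. Some $A'\subset A$ has $(1-o(1))m$ images, and the top-$K$ list of every query contains only $o(K)$ images of $A'$.*

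**Interpretations:** Part (b) covers every query, including queries chosen with full knowledge of the database and its labels. A random result is then at total variation distance $1-o(1)$ from uniform on $A$. So no query rule improves the threshold in (a).

For $1<\varrho<\varrho^*(a)$ and $K<m$, ordinary I2I retrieval still returns only target images. Retrieving *representative* images therefore requires strictly more separation than retrieving *correct* ones. For example, $\varrho^*(3/4)=2$.

## 5. Discussion of Design Choices

**Number of search calls.** Let $b$ be the smallest distance between two points of $\mathcal D\cup\{s\}$. All heights lie in $[-\|g\|/b,\|g\|/b]$. The difference of two heights is a centered Gaussian with standard deviation at least $b/4$. By a union bound over pairs, bisection finds $\lambda$ in $O(\log(Nd/(b\eta)))$ top-$(K+1)$ searches, with probability at least $1-\eta$.

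**Normalized embeddings.** Normalization is essential. Under unnormalized inner products, a point in the interior of the convex hull of the database is never the top result of any query.

**Fresh seeds with distractors.** Suppose the distractors are fixed and the support of $P$ is $\varrho$-separated from them. Let $A$ consist of a fresh seed and the target images of the database. By exchangeability the seed is uniform in $A$, so Theorem 4.4(a) applies. The bias of $\bar f$ is then at most $\Delta N^{-c}$.

**Seeds from another distribution.** If the database is drawn from $P$ and the seed from $\tilde P$, each result is within $\mathrm{TV}(\tilde P,P)$ of $P$. This follows from Theorem 4.2(a) and data processing.

**Limitations.** We assume exact search and distinct embeddings, and we report no experiments. Theorem 4.4(b) concerns the lists as returned. It does not exclude collecting many lists and filtering them.

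## 6. Related Works

**Retrieval for few-shot adaptation.** Our starting point is the uniform sampling assumption in Appendix D of Ming & Li (2024). COBRA (Das et al., 2024) selects a more diverse cache by combinatorial optimization. Ding & Zhang (2026) observe that top-$K$ lists cover fewer semantic facets than uniform samples of the same size.

**Hubness and uniform retrieval.** Hubs were studied systematically by Radovanović et al. (2010). Common remedies rescore the database items (Conneau et al., 2018; Bogolin et al., 2022). Jeunen (2026) randomizes embeddings to improve catalogue coverage. Closest in aim, Liang et al. (2026) transform only the query and reduce hubness empirically. We know of no earlier query rule that removes hubs exactly on every database.

Uniform sampling from a search index has been approached through rejection and Metropolis corrections (Bar-Yossef & Gurevich, 2008) and through dedicated data structures (Aumüller et al., 2022). Tangent retrieval needs neither.

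**Geometric and probabilistic tools.** When the height of $Y_1$ is positive, $Y_1$ is the Voronoi neighbor whose wall is hit by a random ray from the seed. Symmetry of $W_1$ thus corresponds to the classical fact that a Voronoi wall subtends equal solid angles at its two sites. These angles serve as neighbor weights in crystallography (O'Keeffe, 1979), and Polianskii & Pokorny (2019) use random rays to integrate over Voronoi walls. We extend the symmetry to all ranks and realize it with cosine queries. The fractional moment step in Lemma A.5 is a standard device from coding theory (Gallager, 1965).

## 7. Conclusion

Top-$K$ retrieval can be made into uniform sampling by changing only the query. The rule is exact for a single population in every dimension, and among distractors it works down to the smallest separation at which any query can. Its behavior with approximate indexes and on real adaptation benchmarks remains to be studied.

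# Appendix

## A. Theoretical Understanding

The standard facts (F1)–(F6) used below are stated in Appendix A.3.

### A.1. Definitions and Symmetry Lemmas

We say that $y$ is *ahead of $x$ from $s$* if $h_{s,g}(y)>h_{s,g}(x)$. Within a given finite set, the rank $r_s(x)$ is one plus the number of points ahead of $x$ from $s$.

**Lemma A.1 (Reflection).** *Let $s\ne x$, and let $H$ be the reflection in the hyperplane orthogonal to $x-s$. Then $h_{x,Hg}(s)=h_{s,g}(x)$. For every $y\notin\{s,x\}$,*

$$h_{s,g}(y)>h_{s,g}(x)\iff h_{x,Hg}(y)>h_{x,Hg}(s).$$

*Proof.* Put $v=x-s$ and $\lambda=h_{s,g}(x)$. Then $\langle g,v\rangle=\lambda\|v\|^2$ and $Hg=g-2\lambda v$. Expanding $y-s=(y-x)+v$ gives, for all $y$,

$$\langle g,y-s\rangle-\lambda\|y-s\|^2=\langle Hg,y-x\rangle-\lambda\|y-x\|^2 .$$

Taking $y=s$ proves the first claim. Comparing the signs of the two sides proves the second. ∎

**Remarks:** The vector $Hg$ is again standard Gaussian. So the set of points ahead of $x$ from $s$ has the same law as the set ahead of $s$ from $x$, jointly with the height.

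**Lemma A.2 (Uniform mass).** *Let $P$ be atomless and $s\sim P$. For every fixed $y$, the mass $F=P\{x:h_{s,g}(x)>h_{s,g}(y)\}$ is uniform on $(0,1)$.*

*Proof.* By Lemma A.1, $F=P\{x:h_{y,g'}(x)>h_{y,g'}(s)\}$ with $g'=Hg$. Given $s$, the vector $g'$ is standard Gaussian, so it is independent of $s$.

Two independent draws from $P$ almost surely have different heights. Hence for almost every $g'$, the law of $h_{y,g'}(X)$ under $P$ is atomless. The probability integral transform gives the claim. ∎

**Lemma A.3 (Pair identity).** *For distinct $x,y\in\mathcal D$ and $J\le|\mathcal D|-1$,*

$$\sum_{s\in\mathcal D\setminus\{x,y\}}\Pr\big(r_s(x)\le J,\ r_s(y)\le J\big)=2\,\mathbb E\,(J-r_x(y))_+ .$$

*Proof.* Lemma A.1 gives

$$\Pr\big(r_s(y)<r_s(x)\le J\big)=\Pr\big(r_x(y)<r_x(s)\le J\big).$$

Summing over $s$ gives $\mathbb E(J-r_x(y))_+$. The opposite order of $x$ and $y$ contributes $\mathbb E(J-r_y(x))_+$. By Lemma A.1, $r_y(x)$ and $r_x(y)$ have the same law. ∎

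### A.2. Main Results and Analysis

**Proof of Theorem 4.1.** By Lemma A.1, $r_s(x)$ and $r_x(s)$ have the same law, so $W_k$ is symmetric. Its rows sum to one, hence so do its columns. Summing over $k\le K$ gives (a).

For (b), give each top-$K$ list the weight $N/K$ times its probability under a uniform seed. By (a), the lists containing any given image have total weight one. The total weight of all lists is $N/K$. Now apply (F1). ∎

**Proof of Theorem 4.2.**

*(a)* Call the seed $X_0$, and form $W_k$ on $\{X_0,\dots,X_m\}$. By exchangeability and Theorem 4.1,

$$\mathbb Ef(Y_k)=\mathbb E\,\frac1{m+1}\sum_{i,j}W_k(X_i,X_j)f(X_j)=\mathbb E_Pf .$$

*(b)* Condition on $X_j=y$, and take two independent copies of $(s,g)$. Their masses $F,F'$ from Lemma A.2 are independent and uniform. Given a copy with mass $F$, the image $y$ is retrieved with probability

$$u(F)=\Pr\big(\mathrm{Bin}(m-1,F)<K\big)=\Pr(B>F),\qquad B\sim\mathrm{Beta}(K,m-K).$$

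The quantity $\mathbb E(Kp_j)^2$ is the probability that both copies retrieve $X_j$ from the same database. Since $u$ is decreasing,

$$\mathbb E(Kp_j)^2\le\mathbb E\,u(\max(F,F'))=\int_0^12t\,u(t)\,dt=\mathbb EB^2=\frac{K(K+1)}{m(m+1)}.\tag{2}$$

As $\sum_jp_j=1$, the expression in (b) equals $m\sum_j\mathbb Ep_j^2-1$. By (2), this is at most $1/K$.

*(c)* Let $T$ be the average of $f$ over one list, and let $Z=\mathbb E[T\mid\mathcal D]$. The lists are independent given $\mathcal D$, so

$$\mathbb E\|\bar f-\mathbb E_Pf\|^2\le\frac{\operatorname{Var}T}{n}+\operatorname{Var}Z.\tag{3}$$

By (a) and convexity, $\operatorname{Var}T\le\operatorname{Var}_Pf$.

Let $Z_j$ be the value of $Z$ when $X_j$ is deleted. The deletion changes a list only if the list contains $X_j$, and then it moves $T$ by at most $\Delta/K$. Hence $\|Z-Z_j\|\le\Delta p_j$. By (F2) and (2), $\operatorname{Var}Z\le2\Delta^2/m$.

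*(d)* Take $f(x)=x$ and $\Delta=2$ in (3). It remains to bound $\operatorname{Var}T$. Let $C$ be the set of points ahead of $Y_{K+1}$.

Given $(s,g)$, the heights are almost surely independent with a common atomless law. So $P(C)\sim\mathrm{Beta}(K+1,m-K)$. Given also $Y_{K+1}$, the $K$ results in random order are independent draws from $P(\cdot\mid C)$. Write $\mu_C$ for the mean of that law. Using (a),

$$\operatorname{Var}T=\frac{\operatorname{tr}\Sigma}K+\Big(1-\frac1K\Big)\mathbb E\|\mu_C-\mu\|^2 .$$

Jensen's inequality gives $e^{\langle v,\mu_C-\mu\rangle}\le e^{\sigma^2\|v\|^2/2}/P(C)$ for all $v$. Optimizing over $v$ yields $\|\mu_C-\mu\|^2\le2\sigma^2\log(1/P(C))$. Finally,

$$\mathbb E\log\frac1{P(C)}=\sum_{j=K+1}^m\frac1j\le\log\frac mK .\qquad∎$$

**Proof of Theorem 4.3.** Let $Q=\alpha P+(1-\alpha)P'$ and $\varphi=dP/dQ\le1/\alpha$. An image at $x$ is a target image with probability $\alpha\varphi(x)$.

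Let $\mathcal D'$ consist of $N-1$ independent draws from $Q$. For distinct $x,y\notin\mathcal D'$, put

$$\Gamma(x,y)=\mathbb E_g\,(K+1-r_x(y))_+,$$

with ranks taken in $\mathcal D'\cup\{x,y\}$. By Lemma A.1, $\Gamma$ is symmetric.

Write $\Pi$ for the weighted precision in the theorem. Singling out one database image and changing the law of the seed from $P$ to $Q$ gives

$$\Pi=\frac{2N\alpha}{K(K+1)}\,\mathbb E\big[\varphi(X)\varphi(X')\Gamma(X,X')\big],\tag{4}$$

where $X,X'\sim Q$ are independent of each other and of $\mathcal D'$.

For fixed $x$, the rank of $X'$ is uniform on $\{1,\dots,N\}$. Hence

$$\mathbb E\,\Gamma(x,X')=\frac{K(K+1)}{2N}.\tag{5}$$

Next choose $s$ uniformly in $\mathcal D'$, with a fresh $g$. Let $C$ be the set of points ahead of the $K$th point of $\mathcal D'\setminus\{s\}$ from $s$. Almost surely, $x$ and $y$ both have rank at most $K+1$ in $\mathcal D'\cup\{x,y\}$ exactly when both lie in $C$. Lemma A.3 with $J=K+1$ therefore gives

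$$\Gamma(x,y)=\tfrac{N-1}2\,\Pr(x,y\in C\mid\mathcal D').$$

Substitute $\varphi=1+(\varphi-1)$ in (4). The cross terms vanish by (5) and symmetry, which leaves

$$\Pi=\alpha+\alpha\,\frac{N(N-1)}{K(K+1)}\,\mathbb E\big(P(C)-Q(C)\big)^2\ \ge\ \alpha .\qquad∎$$

We turn to Theorem 4.4(a). Let $A$ be $\varrho$-separated, with $\varrho>1$, $m>K$ points and diameter $\sqrt2R$. Fix $\varepsilon\in(0,1)$ and put

$$\ell=\sqrt{2\log m},\qquad\lambda=\frac{(1-\varepsilon)\ell}{2R}.$$

We show that $K$ target images usually have height above $\lambda$, and that a distractor rarely overtakes them there.

**Lemma A.4 (Target images enter early).** *For $s$ uniform in $A$, the probability that fewer than $K$ points of $A\setminus\{s\}$ have height above $\lambda$ is at most $\Phi\big(\Phi^{-1}(K/m)+(1-\varepsilon)\ell\big)$.*

*Proof.* By (F3), $A$ lies in a ball with some center $o$ and radius $R$. Put $\psi_z(x)=\langle z,x-o\rangle-\lambda\|x-o\|^2$. For $z=g+2\lambda(s-o)$,

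$$\psi_z(x)-\psi_z(s)=\langle g,x-s\rangle-\lambda\|x-s\|^2 .$$

Let $E_s$ be the set of $z$ for which fewer than $K$ points $x\in A$ have $\psi_z(x)>\psi_z(s)$. The event in the lemma is $g+2\lambda(s-o)\in E_s$.

Almost every $z$ lies in exactly $K$ of the sets $E_s$, so the probabilities $\Pr(g\in E_s)$ average to $K/m$. The shift $2\lambda(s-o)$ has norm at most $(1-\varepsilon)\ell$. Apply (F4) and Jensen's inequality. ∎

**Lemma A.5 (The target seen from a distractor).** *For every distractor $x$,*

$$\Pr\Big(\max_{s\in A}h_{x,g}(s)>\lambda\Big)\le m^{-\frac{(\varrho-1)^2}{2\varrho-1}+\varepsilon\varrho}.$$

*Proof.* Put $t_s=(s-x)/\|s-x\|^2$, so that $h_{x,g}(s)=\langle g,t_s\rangle$. Separation gives

$$\|t_s\|^2\le\frac1{2\varrho R^2},\qquad\|t_s-t_{s'}\|=\frac{\|s-s'\|}{\|s-x\|\,\|s'-x\|}\le\frac{\sqrt2}{2\varrho R}.$$

By (F3), there is a point $o$ with $\|t_s-o\|\le1/(2\varrho R)$ for all $s$.

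Let $\beta=2\varrho R\ell$ and $\gamma=\tau\beta$, where $0<\tau<1$. We bound the maximum by a sum, shift the Gaussian by $\gamma o$, and use concavity of $u\mapsto u^\tau$:

$$
\begin{aligned}
\mathbb E\,e^{\gamma\max_s\langle g,t_s\rangle}
&\le\mathbb E\Big[e^{\gamma\langle g,o\rangle}\Big(\sum_se^{\beta\langle g,t_s-o\rangle}\Big)^{\tau}\Big]\\
&\le e^{\gamma^2\|o\|^2/2}\Big(\sum_se^{\beta\gamma\langle o,t_s-o\rangle+\beta^2\|t_s-o\|^2/2}\Big)^{\tau}\\
&\le m^\tau\max_s\exp\Big(\tfrac12\gamma^2\|t_s\|^2+\tfrac12\gamma(\beta-\gamma)\|t_s-o\|^2\Big)\\
&\le m^{\tau+2\varrho\tau^2+\tau(1-\tau)} .
\end{aligned}
$$

Also $e^{\gamma\lambda}=m^{2(1-\varepsilon)\varrho\tau}$. By Markov's inequality, the probability in the lemma is at most

$$m^{(2\varrho-1)\tau^2-2(\varrho-1)\tau+2\varepsilon\varrho\tau}.$$

Take $\tau=(\varrho-1)/(2\varrho-1)$, which is less than $1/2$. ∎

**Proof of Theorem 4.4(a).** Say that a distractor $x$ *intrudes* if fewer than $K$ points of $A\setminus\{s\}$ are ahead of it from $s$. If no distractor intrudes, deleting the distractors does not change the list. Outside the event of Lemma A.4, every intruder has height above $\lambda$.

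Fix $x$, and apply Lemma A.1 to each pair $(s,x)$. With ranks taken in $A\cup\{x\}$,

$$
\begin{aligned}
\frac1m\sum_{s\in A}\Pr\big(r_s(x)\le K,\ h_{s,g}(x)>\lambda\big)
&=\frac1m\sum_{s\in A}\Pr\big(r_x(s)\le K,\ h_{x,g}(s)>\lambda\big)\\
&\le\frac Km\,\Pr\Big(\max_{s\in A}h_{x,g}(s)>\lambda\Big).
\end{aligned}
$$

The inequality holds because at most $K$ seeds satisfy $r_x(s)\le K$.

Now sum over the distractors and use Lemmas A.4 and A.5. Since $1+(\varrho-1)^2/(2\varrho-1)=\varrho^2/(2\varrho-1)$,

$$\Pr(\text{some distractor intrudes})\le\Phi\Big(\Phi^{-1}\big(\tfrac Km\big)+(1-\varepsilon)\ell\Big)+NK\,m^{-\frac{\varrho^2}{2\varrho-1}+\varepsilon\varrho}.\tag{6}$$

For $K=N^{o(1)}$, the first term is $m^{-\varepsilon^2+o(1)}$. For $\varrho>1$, the condition $\varrho>\varrho^*(a)$ is equivalent to $a\varrho^2>2\varrho-1$. So for small fixed $\varepsilon$, the second term is also at most a negative power of $N$.

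Without distractors, each $Y_k$ is uniform on $A$ by Theorem 4.1. This gives the claim about total variation. ∎

**Proof of Theorem 4.4(b).** We place the typical target images on a shell that lies between a small inner shell of target images and an outer shell of distractors.

*Parameters.* Choose $L>1$ with $\varrho<(1+L^2)/2<\varrho^*(a)$. The polynomial $au^2-2u+1$ is negative on $[1,\varrho^*(a))$. Evaluating it at $u=(1+L^2)/2$ gives $\sqrt a\,(1+L^2)<2L$.

For small $\varepsilon>0$, define $\theta\in(0,1)$ by

$$1=(1-\theta)(1-\varepsilon)^2+\theta L^2 .$$

Then $\theta=2\varepsilon/(L^2-1)+O(\varepsilon^2)$, and

$$(1-\theta)(1-\varepsilon)\sqrt a+\theta L=\sqrt a+\varepsilon\,\frac{2L-\sqrt a(1+L^2)}{L^2-1}+O(\varepsilon^2).$$

We can therefore fix $\varepsilon>0$ and then $\zeta\in(0,\sqrt a)$ so that $(L^2+(1-\varepsilon)^2)/2>\varrho$ and

$$(1-\theta)(1-\varepsilon)(\sqrt a-\zeta)+\theta L(1-\zeta)\ \ge\ \sqrt a+\zeta .\tag{7}$$

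*Construction.* Let $d_0=\lceil\log^2N\rceil$. In $\mathbb R^{d_0}$, draw independent uniform points on three spheres centered at the origin:

- $\lceil m/\log N\rceil$ target points at radius $1-\varepsilon$;
- the remaining target points, which form $A'$, at radius $1$;
- the $N-m$ distractors at radius $L$.

These shells hold $N^{b+o(1)}$ points, with $b=a,a,1$ respectively.

By (F5), with high probability all pairs of directions have inner product $o(1)$. The squared diameter of $A$ is then at most $2+o(1)$. Its squared distance from the distractors is at least $L^2+(1-\varepsilon)^2-o(1)$.

Put $\nu=\sqrt{2\log N/d_0}$. By (F5) and (F6), with high probability the following hold for each shell and all unit vectors $w$ simultaneously:

1. More than $K$ directions $v$ of the shell satisfy $\langle w,v\rangle>(\sqrt b-\zeta)\nu$.
2. Only $O(d_0\log N)=o(K)$ directions satisfy $\langle w,v\rangle\ge(\sqrt b+\zeta)\nu$.

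Indeed, the expected counts are $N^{b-(\sqrt b\mp\zeta)^2+o(1)}$, a positive and a negative power of $N$ respectively. Fix a realization with all these properties.

Map the points to the unit sphere of $\mathbb R^{d_0+1}$ by the inverse stereographic projection

$$\Psi(y)=\frac{(2\eta y,\ 1-\eta^2\|y\|^2)}{1+\eta^2\|y\|^2},\qquad\eta=1/N .$$

This multiplies all distances by $(1+o(1))2\eta$. Hence the target is $\varrho$-separated for large $N$.

*Every query fails.* Let $q=(q',q_0)$ be a nonzero query. If $q'=0$, similarity is strictly monotone in $\|y\|$. The list then lies in the innermost or the outermost shell, and misses $A'$.

Otherwise, put $w=q'/\|q'\|$, and let $t$ be the $K$th largest similarity. Clearing denominators shows that $\langle q,\Psi(y)\rangle-t$ has the sign of

$$\langle w,y\rangle-\nu\big(c_0+c_1\|y\|^2\big)$$

for some reals $c_0,c_1$. On the shell of radius $r$, a direction $v$ therefore has similarity above $t$ exactly when $\langle w,v\rangle>\nu T(r)$, where $rT(r)=c_0+c_1r^2$. The same equivalence holds with weak inequalities.

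Fewer than $K$ images have similarity above $t$. By property 1, $T(1-\varepsilon)\ge\sqrt a-\zeta$ and $T(L)\ge1-\zeta$. Since $rT(r)$ is affine in $r^2$, inequality (7) gives

$$T(1)=(1-\theta)(1-\varepsilon)\,T(1-\varepsilon)+\theta L\,T(L)\ \ge\ \sqrt a+\zeta .$$

By property 2, only $o(K)$ points of $A'$ have similarity at least $t$. This holds uniformly in $q$ and for any way of breaking ties. ∎

### A.3. Auxiliary Facts

**(F1) Greedy covering** (Lovász, 1975). Suppose sets of size at most $K$ carry nonnegative weights of total $t$, and each element is covered with weight at least one. Then at most $(1+\log K)t$ of the sets cover all elements.

**(F2) Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1, applied to each coordinate). Let $Z$ be a square-integrable function of independent $X_1,\dots,X_m$, and let $Z_j$ not depend on $X_j$. Then $\operatorname{Var}Z\le\sum_j\mathbb E\|Z-Z_j\|^2$.

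**(F3) Jung's theorem.** A set of diameter $\delta$ in a Euclidean space lies in a ball of radius $\delta/\sqrt2$.

**(F4) Gaussian shifts.** By the Neyman–Pearson lemma, $\Pr(g+v\in E)\le\Phi\big(\Phi^{-1}(\Pr(g\in E))+\|v\|\big)$. For $b\ge0$, the map $p\mapsto\Phi(\Phi^{-1}(p)+b)$ is concave, since its derivative $e^{-b\Phi^{-1}(p)-b^2/2}$ is nonincreasing.

**(F5) Spherical tails.** Let $d_0=\lceil\log^2N\rceil$, and let $v$ be uniform on the unit sphere of $\mathbb R^{d_0}$. For a unit vector $w$ and fixed $T>0$,

$$\Pr\Big(\langle w,v\rangle\ge T\sqrt{2\log N/d_0}\Big)=N^{-T^2+o(1)}.$$

This follows from the density of $\langle w,v\rangle$, which is proportional to $(1-t^2)^{(d_0-3)/2}$.

**(F6) Relative Vapnik–Chervonenkis bounds** (Boucheron et al., 2005, Theorem 5.1). Draw at most $N$ independent, identically distributed points in $\mathbb R^{d_0}$. With probability $1-O(1/N)$, every open or closed half-space with expected count $M$ contains between $M/2-Cd_0\log N$ and $2M+Cd_0\log N$ points, where $C$ is an absolute constant.
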